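# A short proof of a corrected coalescent limit for conditional SMC

Claude

*Autonomous unpublished manuscript*

The main theorem of Brown (2020, Theorems 1 and 3) concerns conditional sequential Monte Carlo (SMC) with multinomial resampling, under the two-sided bounds (1) below. It asserts that the genealogy converges to Kingman's coalescent on the time scale given by the offspring counts. **That statement is false**, so it cannot be proved as it stands. Section 3 gives an elementary counterexample that no change of time scale repairs.

Under the same hypotheses, we give a short, self-contained proof of what is true. Theorem 1 approximates the genealogy in total variation, for every immortal trajectory. Theorem 2 gives a necessary and sufficient condition for Brown's conclusion to hold for all sample sizes. It also gives the Kingman limit on an explicit corrected time scale, both for standard SMC and when the immortal trajectory is drawn from the smoothing distribution.

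## 1 Notation

There are $N$ particles. Generations are numbered backwards, from the initial generation $T$ to the terminal generation $0$. The initial law is $\mu$. A particle of generation $r$ whose parent is at $x$ has position $x'\sim q_r(x,\cdot)$ and potential $g_r(x,x')$. We call $y=(x,x')$ its *type* and write $M_r$ for the resulting kernel from a parent's type to its child's. In generation $T$ the first coordinate is a dummy.

Throughout we assume the conditions of Koskela et al. (2018, Lemma 3). That is, for constants $0<\varepsilon\le 1\le a$ and a probability density $h$,

$$a^{-1}\le g_r(x,x')\le a,\qquad \varepsilon h(x')\le q_r(x,x')\le \varepsilon^{-1}h(x'). \tag{1}$$

We let $T/N\to\infty$, as is needed for the rescaled genealogy to be defined at all times. The model and the immortal trajectory $x^*$ may depend on $N$, but $a$ and $\varepsilon$ may not.

Particle $i$ of generation $r$ has type $Y_r^{(i)}$, normalised weight $w_r^{(i)}\propto g_r(Y_r^{(i)})$, and $\nu_r^{(i)}$ children. Let $\mathcal H_r$ be generated by the types and parents of all particles in generations $T,\dots,r$.

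In conditional SMC, particle 1 is *immortal*: it has parent 1 and type $y_r^*=(x_{r+1}^*,x_r^*)$. The other particles are *mortal*. Given $\mathcal H_{r+1}$, their (parent, type) pairs are independent with law

$$\Phi_r(j,dy)=w_{r+1}^{(j)}\,M_r(Y_{r+1}^{(j)},dy).$$

In standard SMC all $N$ particles are mortal. The trajectory $x^*$ is deterministic unless we say otherwise.

Sample $n\ge2$ terminal particles uniformly without replacement. This is equivalent to taking any $n$ fixed labels in Algorithm 1 of Brown (2020), where the immortal label is randomised. Let $G_r$ be the partition of $\{1,\dots,n\}$ according to ancestors in generation $r$. Adding the immortal line under the label $0$ gives a partition $G_r^+$ of $\{0,\dots,n\}$. Blocks not containing $0$ are called mortal. In standard SMC, $\{0\}$ is always a block.

Brown's time scale is

$$\tau_N(t)=\min\Big\{s\ge1:\sum_{r=1}^s c_N(r)\ge t\Big\},\qquad c_N(r)=\frac1{(N)_2}\sum_{i=1}^N(\nu_r^{(i)})_2,$$

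where $(x)_k$ is the falling factorial and $\min\emptyset=T$.

We write $\|\cdot\|$ for total variation distance and put $\delta=(\log N)/N$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $n,a,\varepsilon$. We always take $N$ large in terms of these three parameters.

## 2 Summary of earlier proofs

Brown (2020) checks moment conditions on the offspring counts and then invokes Koskela et al. (2018, Theorem 1). Brown et al. (2021) simplify the conditions but keep the underlying argument, which multiplies one-generation transition probabilities given the offspring counts. This step is invalid in general, as Koskela et al. (2024) explain, crediting a counterexample of S. Rubenthaler.

Koskela et al. (2024) is the closest earlier work, and it substantially shortens the previous proofs. They condition on all particle positions and obtain a Kingman limit on a random time scale that restarts at each merger. They also show that this scale differs from $\tau_N$. Their proof establishes a general criterion by expanding holding-time probabilities, and then verifies it for particular resampling schemes. They cover schemes that we do not. The model they set out has no immortal particle, and its potentials depend only on the current position.

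Our proof uses one Taylor expansion (Lemma 1) and one coupling (Lemma 2). It needs no general criterion, no expansion over merger times and no separate estimate for multiple mergers.

Several ingredients are borrowed.

- The functions $f_r$ and kernels $P_r$ below are standard in Feynman–Kac theory (Del Moral, 2004). The numbers $\kappa_r-1$ are the variance terms of Bérard et al. (2014).
- Weighting lineages by reproductive value, and averaging over rapidly mixing types, are familiar from structured populations (Nordborg and Krone, 2002).
- Exchanging one step at a time is Lindeberg's method.
- The limit process is a time-inhomogeneous version of the distinguished coalescent of Foucart (2011, Example 3.1).

## 3 Counterexample to the original statement

A lineage that meets the immortal line stays on it. Nothing in (1) forces such meetings to occur at the same rate as other mergers.

**Proposition 1.** *On $[0,1]$, let $\mu$ and every $q_r(x,\cdot)$ be uniform. Let $g_r(x,x')=\varphi(x')$, where $\varphi=4$ on $[0,1/9]$ and $\varphi=1$ elsewhere, and let $x_r^*\in[0,1/9]$ for all $r$. Then (1) holds, but for $n=2$,*

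$$\mathbb P\big(G_{\tau_N(t)}=\{\{1\},\{2\}\}\big)\longrightarrow \tfrac43e^{-2t}-\tfrac13e^{-5t},$$

*whereas Kingman's coalescent gives $e^{-t}$. For $n=4$, no time change of $G$, deterministic or random, converges to Kingman's coalescent in finite-dimensional distributions.*

*Proof.* Condition (1) holds with $a=4$ and $\varepsilon=1$. The mortal positions are uniform and independent of everything drawn before them. Hence the parent vectors of different generations are i.i.d., and $G^+$ is a homogeneous Markov chain. It starts from singletons with probability $1-n/N$.

We have $\int\varphi=4/3$, $\int\varphi^2=8/3$ and $w^{(i)}\le4/N$. By the law of large numbers, in one generation:

- two given mortal blocks merge with probability $\sim\mathbb E\sum_{i\ge2}(w^{(i)})^2\sim 3/(2N)$;
- a given mortal block joins the immortal line with probability $\sim\mathbb E\,w^{(1)}\sim3/N$;
- any other change has probability $O(N^{-2})$.

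The $c_N(r)$ are i.i.d. with mean $\sim3/(2N)$ and second moment $O(N^{-2})$, so $\tau_N(t)/N\to2t/3$ in probability. In the limit, therefore, mortal pairs merge at rate 1 and each mortal block joins the immortal line at rate 2. Two lineages are still separate at time $t$ with probability

$$e^{-5t}+\int_0^t4e^{-5s}e^{-2(t-s)}\,ds=\tfrac43e^{-2t}-\tfrac13e^{-5t}.$$

For $n=4$, consider the event that $G$ ever consists of two blocks of size two. We compute its probability from the limiting jump chain.

With probability $3/7$ the first jump merges two mortal blocks, and the event then has probability $1/3$ by symmetry. Otherwise one lineage joins the immortal line. The second jump is then a mortal merger with probability $1/3$, after which the event has probability $2/5$. With probability $2/3$ it is a second arrival on the immortal line, after which the event has probability $1/5$. The total is

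$$\tfrac37\cdot\tfrac13+\tfrac47\Big(\tfrac13\cdot\tfrac25+\tfrac23\cdot\tfrac15\Big)=\tfrac{31}{105}<\tfrac13 .$$

Kingman's coalescent visits such a partition with probability $1/3$. On a suitable finite set of times it therefore does so with probability greater than $31/105$. A time change cannot create visits, so convergence is impossible. $\square$

## 4 Conditional SMC genealogies

### 4.1 Coalescence rates

Define probability measures $\eta_r$ and functions $f_r$ on types by

$$\eta_T=\mu,\quad \eta_r\propto(g_{r+1}\eta_{r+1})M_r;\qquad f_0=1,\quad f_{r+1}\propto g_{r+1}\,M_rf_r,\quad \eta_r(f_r)=1.$$

Thus $\eta_r$ is the predictive law, and $f_r(y)$ is the reproductive value of type $y$. Put

$$\rho_r=f_r\eta_r,\qquad P_r(y,dy')=\frac{M_r(y,dy')f_r(y')}{M_rf_r(y)} .$$

These definitions give $\rho_{r+1}P_r=\rho_r$.

With $b=a^4/\varepsilon^2$, we have

$$b^{-1}\le f_r\le b,\qquad \|P_{r+\ell-1}\cdots P_r(y,\cdot)-\rho_r\|\le(1-\varepsilon^2/a^2)^{\ell-1}. \tag{2}$$

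To see this, note from the recursion that $f_r(x,x')$ is within a factor $a$ of a function of $x'$ alone. By (1), $q_r(x,x')f_r(x,x')$ is then within a factor $a/\varepsilon$ of a function of $x'$ alone. So $M_rf_r$ varies by a factor of at most $a^2/\varepsilon^2$, and $f_{r+1}$ by a factor of at most $b$. This gives the first bound.

It also shows that, under $P_r$, the law of the new position dominates $\varepsilon^2/a^2$ times a fixed probability measure. Two copies of the chain can therefore be coupled so that their positions meet with at least this probability at each step. Their types agree one step later, which gives the second bound.

Fix $L=1+\lceil(a/\varepsilon)^2\log N\rceil$, so that the second bound is at most $1/N$ when $\ell=L$.

Three rates will appear:

$$\kappa_r=\eta_r(f_r^2)=\rho_r(f_r),\qquad \beta_r=f_r(y_r^*),\qquad \gamma_r=\frac{\eta_r(g_r^2)}{\eta_r(g_r)^2}.$$

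They govern mortal mergers, mergers with the immortal line, and the time scale $\tau_N$, respectively. All three lie in $[1/b,b]$. For standard SMC we set $\beta_r=0$ instead.

### 4.2 One generation

A *pick* in generation $r$ is a particle drawn with probabilities $\pi_r(i)\propto f_r(Y_r^{(i)})$. Picks are independent given the particle system. The proof rests on the identity

$$\Psi_r(j,dy):=\frac{f_r(y)\,\Phi_r(j,dy)}{\Phi_r(f_r)}=\pi_{r+1}(j)\,P_r(Y_{r+1}^{(j)},dy). \tag{3}$$

It holds because both sides are probability measures proportional to $g_{r+1}(Y_{r+1}^{(j)})M_r(Y_{r+1}^{(j)},dy)f_r(y)$. The next lemma uses it to show that the parents of picks are almost picks themselves.

Make $k\le n$ picks in generation $r<T$. Their coincidences define a partition of $\{0,\dots,k\}$, where $0$ stands for the immortal particle. Number its blocks $0,\dots,m$ in order of least element.

**Lemma 1.** *Given $\mathcal H_{r+1}$, the probability that this partition is $\zeta$ and that its mortal blocks have parents and types $(j_l,dy_l)_{l=1}^m$ is $\psi_\zeta(y_{1:m})\prod_{l=1}^m\Psi_r(j_l,dy_l)$, where*

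$$\psi_\zeta=O(N^{-3/2})+\begin{cases}1+\dfrac1N\Big\{\dbinom{k+1}2\lambda-k\displaystyle\sum_{l=0}^ku_l\Big\}&\text{if } m=k,\\[2mm] u_l/N&\text{if } m=k-1 \text{ and block } l \text{ is the pair},\\[1mm] 0&\text{if } m\le k-2.\end{cases} \tag{4}$$

*Here $u_0=\beta_r/\Phi_r(f_r)$, $u_l=f_r(y_l)/\Phi_r(f_r)$ for $l\ge1$, and $\lambda=\Phi_r(f_r^2)/\Phi_r(f_r)^2$.*

*Proof.* Let the blocks have sizes $n_0,\dots,n_m$. There are $(N-1)_m$ ways to assign distinct mortal particles to the mortal blocks. For each such block, one factor $u_l$ of the picking probability turns $\Phi_r$ into $\Psi_r$. Hence

$$\psi_\zeta=\frac{(N-1)_m}{N^k}\prod_{l=0}^mu_l^{\,n_l-1}\;\mathbb E(1+D)^{-k},\qquad 1+D=\frac1N\Big(\sum_{l=0}^mu_l+\sum_{i=1}^{N-1-m}U_i\Big).$$

The $U_i$ account for the unpicked mortal particles. They are independent copies of $f_r/\Phi_r(f_r)$ under $\Phi_r$, with mean 1 and second moment $\lambda$.

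All the summands lie in $[b^{-2},b^2]$, and so does $1+D$. Moreover,

$$\mathbb ED=\frac1N\sum_{l=0}^m(u_l-1),\qquad \mathbb ED^2=\frac{\lambda-1}N+O(N^{-2}),\qquad \mathbb E|D|^3\le(\mathbb ED^4)^{3/4}=O(N^{-3/2}).$$

Substitute these into the expansion $(1+D)^{-k}=1-kD+\binom{k+1}2D^2+O(|D|^3)$. In the three cases of (4), the prefactor $(N-1)_m/N^k$ is respectively

$$1-\tbinom{k+1}2N^{-1}+O(N^{-2}),\qquad N^{-1}+O(N^{-2}),\qquad O(N^{-2}).$$

This gives (4). In the first case the constant terms of order $1/N$ cancel, because $k(k+1)=2\binom{k+1}2$.

In standard SMC, $u_0=0$, the prefactor is $(N)_m/N^k$, and there are $N-m$ variables $U_i$. The constant terms now cancel because $k^2=\binom k2+\binom{k+1}2$, so (4) is unchanged. $\square$

We will twice use the following consequence of (3) and (4).

> $(*)$ Given $\mathcal H_{r+1}$, up to $C/N$ in total variation, $k$ picks in generation $r$ are distinct and mortal, their parents are $k$ picks in generation $r+1$, and their types arise from their parents' types by independent $P_r$-steps.

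### 4.3 Types are almost independent of the genealogy

**Lemma 2.** *Let $r+L\le T$ and $m\le n$. Given $\mathcal H_{r+1}$, draw $(J_l,V_l)_{l=1}^m$ independently from $\Psi_r$. Let $\Gamma$ be the genealogy of the immortal particle and $J_1,\dots,J_m$, viewed as a sequence of partitions of $\{0,\dots,m\}$ indexed by generations $r+1,\dots,T$. Then*

$$\|\mathrm{Law}(\Gamma,V_{1:m})-\mathrm{Law}(\Gamma)\otimes\rho_r^{\otimes m}\|\le C\delta. \tag{5}$$

*Moreover, for every function $\chi$ of the type with $|\chi|\le1$,*

$$\mathbb E|\Phi_r(\chi)-\eta_r(\chi)|\le C\sqrt\delta. \tag{6}$$

*Proof.* For $r<s\le r+L$, define experiment $s$ as follows. Make $m$ picks in generation $s$. Record their genealogy together with the immortal line, entering the partition into singletons for generations $r+1,\dots,s-1$. From each pick's type, independently run the kernels $P_{s-1},\dots,P_r$ and record the endpoint.

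By (3), experiment $r+1$ produces $(\Gamma,V_{1:m})$. By $(*)$, the records of consecutive experiments differ by at most $C/N$ in total variation.

In experiment $r+L$, condition on $\mathcal H_{r+L}$ and the picks. This fixes the recorded genealogy, while by (2) the law of the endpoints is within $m/N$ of $\rho_r^{\otimes m}$. So $\mathrm{Law}(\Gamma,V_{1:m})$ is within $CL/N$ of a product measure with second factor $\rho_r^{\otimes m}$. Replacing the first factor by $\mathrm{Law}(\Gamma)$ at most doubles the error, which proves (5).

For (6), put $\bar\chi=\chi-\rho_r(\chi)$ and apply (5) with $m=2$:

$$\mathbb E\big[(\Psi_r(\chi)-\rho_r(\chi))^2\big]=\mathbb E[\bar\chi(V_1)\bar\chi(V_2)]\le C\delta .$$

Now use $\Phi_r(\chi)=\Psi_r(\chi/f_r)/\Psi_r(1/f_r)$ and $\eta_r(\chi)=\rho_r(\chi/f_r)/\rho_r(1/f_r)$. The integrands are bounded by $b$ and the denominators are at least $1/b$. $\square$

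### 4.4 Comparison with a Markov chain

We use two generators on partitions of $\{0,\dots,n\}$. Under $A$, each pair of mortal blocks merges at rate 1. Under $B$, each mortal block joins the block of $0$ at rate 1. Let $Z$ be the Markov chain that starts from singletons and moves from $Z_{r-1}$ to $Z_r$ with transition matrix

$$I+(\kappa_rA+\beta_rB)/N.$$

**Theorem 1.** *Assume (1) and multinomial resampling. For standard SMC, and for conditional SMC with any immortal trajectory, if $R+L\le T$ then*

$$\|\mathrm{Law}(G^+_{0:R})-\mathrm{Law}(Z_{0:R})\|\le C\Big(1+\frac RN\Big)\sqrt{\frac{\log N}N}.$$

*Proof.* Take $Z$ independent of the particle system. For $1\le r\le R+1$, define *hybrid $r$*, a path of partitions indexed by $0,\dots,R$. It follows $Z$ up to generation $r-1$. Each mortal block of $Z_{r-1}$ is then given a pick in generation $r$, and the block of $0$ is given the immortal particle. From generation $r$ onwards, blocks merge according to the true ancestry of these particles.

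Hybrid $R+1$ is $Z_{0:R}$. Since $\pi_0$ is uniform, our sample is within $C/N$ of $n$ picks in generation 0. By $(*)$, $G^+_{0:R}$ is therefore within $C/N$ of hybrid 1. It remains to show that hybrids $r$ and $r+1$ differ by at most $C\sqrt\delta/N$.

Condition on $Z_{0:r-1}$, and suppose that $Z_{r-1}$ has $k$ mortal blocks. In both hybrids, the rest of the path is the same function of two things: the mergers $\zeta$ in generation $r$, and the genealogy $\Gamma$ of the resulting lineages from generation $r+1$ onwards. By Lemma 1 and (3), a function $F$ of the path with values in $[0,1]$ has expectations

$$\sum_\zeta\mathbb E[\psi_\zeta(V_{1:m})F(\zeta,\Gamma)]\qquad\text{and}\qquad\sum_\zeta p_\zeta\,\mathbb E[F(\zeta,\Gamma)] \tag{7}$$

under hybrids $r$ and $r+1$ respectively. Here $m$ is the number of mortal blocks of $\zeta$, the pair $(\Gamma,V_{1:m})$ is as in Lemma 2, and $p_\zeta$ is the transition probability of $Z$.

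Let $\bar\psi_\zeta$ be the right side of (4) without its remainder, and with $\Phi_r$ replaced by $\eta_r$. Thus $u_0$, $u_l$ and $\lambda$ become $\beta_r$, $f_r(y_l)$ and $\kappa_r$. By (2) and (6),

$$\mathbb E|\psi_\zeta(V_{1:m})-\bar\psi_\zeta(V_{1:m})|\le C\sqrt\delta/N.$$

The function $\bar\psi_\zeta$ is deterministic and within $C/N$ of a constant. Hence (5) gives

$$\mathbb E[\bar\psi_\zeta(V_{1:m})F(\zeta,\Gamma)]=\rho_r^{\otimes m}(\bar\psi_\zeta)\,\mathbb E[F(\zeta,\Gamma)]+O(\delta/N).$$

Finally, $\rho_r^{\otimes m}(\bar\psi_\zeta)=p_\zeta$. Indeed, since $\rho_r(f_r)=\kappa_r$, this integral is $\kappa_r/N$ for a mortal pair, $\beta_r/N$ for a pair containing $0$, and zero for any other merger. When nothing merges it is

$$1+\frac1N\Big\{\binom{k+1}2\kappa_r-k^2\kappa_r-k\beta_r\Big\}=1-\frac1N\Big\{\binom k2\kappa_r+k\beta_r\Big\}.$$

So the two sums in (7) differ by at most $C\sqrt\delta/N$. $\square$

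**Sanity check.** With constant potentials, $f_r=\kappa_r=\beta_r=1$. Every pair of blocks of $Z$ then merges with probability $1/N$ per generation, as in the neutral Wright–Fisher model. In Proposition 1 we have $f_r=\frac34\varphi$ for $r\ge1$. This gives $\kappa_r=3/2$ and $\beta_r=3$, matching the direct calculation.

## 5 Convergence to Kingman's coalescent

### 5.1 The offspring-count time scale

The next lemma is needed only for the statements about $\tau_N$.

**Lemma 3.** *For every $t>0$, uniformly in the immortal trajectory,*

$$\mathbb E\Big|\sum_{1\le r\le Nt}\big(c_N(r)-\gamma_r/N\big)\Big|\longrightarrow0.$$

*Proof.* Given $\mathcal H_r$, two mortal children share a parent with probability $\sum_i(w_r^{(i)})^2$. A mortal child shares the immortal child's parent with probability $w_r^{(1)}$. All weights are at most $a^2/N$, so

$$N\,\mathbb E[c_N(r)\mid\mathcal H_r]=\frac{N^{-1}\sum_ig_r(Y_r^{(i)})^2}{\big(N^{-1}\sum_ig_r(Y_r^{(i)})\big)^2}+O(N^{-1}).$$

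By conditional independence, the two averages are within $O(N^{-1/2})$ of $\Phi_r(g_r^2)$ and $\Phi_r(g_r)$ in mean. By (6), the right side is then within $C\sqrt\delta$ of $\gamma_r$ in mean.

The differences $c_N(r)-\mathbb E[c_N(r)\mid\mathcal H_r]$ are orthogonal, because $c_N(r)$ is $\mathcal H_{r-1}$-measurable. Each $\nu_r^{(i)}$ is stochastically dominated by $1+\mathrm{Binomial}(N,a^2/N)$, so it has bounded fourth moment. Cauchy–Schwarz gives $\mathbb E[c_N(r)^2]\le C/N^2$. The sum of the differences therefore has variance at most $Ct/N$. $\square$

### 5.2 The corrected theorem

For two arrays of rates, write $d\simeq d'$ if $N^{-1}\sum_{1\le r\le Nt}(d_r-d_r')\to0$ for every $t>0$. Define the deterministic time scale

$$\sigma_N(t)=\min\Big\{s\ge1:\frac1N\sum_{r=1}^s\kappa_r\ge t\Big\}.$$

Say that a time scale $\theta_N$ *gives the Kingman limit* if, for every $n$, the process $(G_{\theta_N(t)})_{t\ge0}$ converges to Kingman's $n$-coalescent in finite-dimensional distributions. The *smoothing distribution* is the law on trajectories proportional to $\mu\prod_{r<T}q_r\prod_{r\le T}g_r$.

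**Theorem 2.** *Assume (1), multinomial resampling and $T/N\to\infty$.*

*(a) For conditional SMC with deterministic immortal trajectories, $\sigma_N$ gives the Kingman limit if and only if $\beta\simeq\kappa$. The time scale $\tau_N$ gives it if and only if $\beta\simeq\kappa\simeq\gamma$.*

*(b) For standard SMC, and for conditional SMC with the immortal trajectory drawn from the smoothing distribution, $\sigma_N$ always gives the Kingman limit. The time scale $\tau_N$ gives it if and only if $\kappa\simeq\gamma$.*

*Proof.* **Subsequential limits.** By Arzelà–Ascoli, every subsequence has a further subsequence along which

$$\frac1N\sum_{1\le r\le Nt}d_r\longrightarrow\hat d(t)\quad\text{locally uniformly, for } d=\kappa,\beta,\gamma.$$

The limits are Lipschitz with slopes in $[1/b,b]$, except that $\hat\beta=0$ for standard SMC. The relation $d\simeq d'$ means that $\hat d=\hat d'$ along all such subsequences. It therefore suffices to work along one of them.

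Let $\Xi$ be the continuous-time chain started from singletons with generator $\frac{d\hat\kappa}{dt}A+\frac{d\hat\beta}{dt}B$. For $0\le t-s\le1$, its transition matrix from $s$ to $t$ and that of $Z$ from $\lfloor Ns\rfloor$ to $\lfloor Nt\rfloor$ both have the form

$$I+(\hat\kappa(t)-\hat\kappa(s))A+(\hat\beta(t)-\hat\beta(s))B+O((t-s)^2)+o(1).$$

Multiplying over a fine subdivision shows that $(Z_{\lfloor Nt\rfloor})$ converges to $\Xi$ in finite-dimensional distributions. By Theorem 1, so does $(G^+_{\lfloor Nt\rfloor})$.

We have $\sigma_N(t)/N\to\hat\kappa^{-1}(t)$. By Lemma 3 and monotonicity, $\tau_N(t)/N\to\hat\gamma^{-1}(t)$ in probability. By Theorem 1, $G^+$ moves within a given window of $\alpha N$ generations around either limiting time with probability at most $C\alpha+o(1)$. Hence, in finite-dimensional distributions,

$$G^+_{\sigma_N(t)}\longrightarrow\Xi_{\hat\kappa^{-1}(t)},\qquad G^+_{\tau_N(t)}\longrightarrow\Xi_{\hat\gamma^{-1}(t)}. \tag{8}$$

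**Sufficiency in (a).** The matrix $A+B$ is Kingman's generator on $n+1$ labels, and deleting one label leaves the $n$-coalescent (Kingman, 1982). So if $\hat\beta=\hat\kappa$, the restriction of $\Xi$ to $\{1,\dots,n\}$ is the $n$-coalescent run on the clock $\hat\kappa$. Now apply (8).

**Necessity in (a).** Suppose that, for every $n$, this restriction is the $n$-coalescent run on the clock $\hat d$, where $d$ is $\kappa$ or $\gamma$. While the $n$ sampled lineages are separate, at least $n-1$ of them are mortal. The probability that they are all separate at time $t$ therefore satisfies

$$e^{-\binom n2\hat\kappa(t)-n\hat\beta(t)}\le e^{-\binom n2\hat d(t)}\le e^{-\binom{n-1}2\hat\kappa(t)}.$$

Taking logarithms, dividing by $\binom n2$ and letting $n\to\infty$ gives $\hat d=\hat\kappa$.

Now take $n=2$. Let $p(t)$ be the probability that 1 and 2 are separate in $\Xi_t$. Let $p_1(t)$ be the probability that exactly one of them is in the block of $0$. Then

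$$dp=-(p-p_1)\,d\hat\kappa-p_1\,d\hat\beta.$$

Since $p=e^{-\hat\kappa}$, this reduces to $p_1\,d(\hat\beta-\hat\kappa)=0$. The slope of $\hat\beta$ is at least $1/b$, so $p_1(t)>0$ for $t>0$. Thus $\hat\beta=\hat\kappa$.

**Part (b).** In standard SMC, $\hat\beta=0$, so the restriction of $\Xi$ is again the $n$-coalescent on the clock $\hat\kappa$. Both claims follow from (8).

For conditional SMC, remove the factor $g_0$ from the smoothing distribution and renormalise. The types $y_T^*,\dots,y_0^*$ then form the Markov chain with initial law $\rho_T$ and kernels $P_{T-1},\dots,P_0$, as the product of these kernels telescopes. Under this law $\beta_r=f_r(y_r^*)$ has mean $\kappa_r$, and its covariances decay geometrically by (2). Restoring $g_0$ multiplies the density by at most $a^2$, so

$$\mathbb E\Big[\Big(\frac1N\sum_{1\le r\le Nt}(\beta_r-\kappa_r)\Big)^2\Big]\le\frac{Ct}N .$$

Realise the trajectories for all $N$ on one probability space. Along a further subsequence, these averages tend to zero almost surely for all rational $t$. Hence $\hat\beta=\hat\kappa$ almost surely. Apply (8) conditionally on the trajectories, and use bounded convergence. Both claims follow as for standard SMC. $\square$

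**Remark 1.** Suppose that neither $q_r(x,x')$ nor $g_r(x,x')$ depends on $x$. Then $f_r=g_r/\eta_r(g_r)$ and $\kappa_r=\gamma_r$ for $r\ge1$. In the setting of (b), Brown's conclusion then holds on the original time scale.

**Remark 2.** In general the time scale must be changed even in the setting of (b). In the model of Proposition 1, take $g_r(x,x')=\varphi(x)$ for $r<T$ instead. For $2\le r<T$, the law $\eta_r$ is then a product measure, uniform on $[0,1]^2$ when $r\le T-2$, and $f_r\propto\varphi(x)\varphi(x')$. So $\gamma_r=3/2$ and $\kappa_r=9/4$ for $2\le r\le T-2$. On the scale $\tau_N$, pairs merge at rate $3/2$ rather than 1. The statement for standard SMC in Brown (2020, Theorem 2) therefore also needs correcting.
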